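# WHAT AN EXACT DUALITY GAP IS WORTH: NEARLY TIGHT ERROR BOUNDS FOR GANS WITH RELU DISCRIMINATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DG-GAN trains a generative adversarial network by minimizing its duality gap, and bounds the error of estimating that gap from $n$ samples by roughly $n^{-1/2}$. We ask how much better a method can do if it also receives $T$ exact evaluations of the population gap, each with an optimal discriminator chosen by a fixed tie-breaking rule. We consider the Wasserstein GAN payoff, an unrestricted generator, and bias-free spectrally normalized ReLU discriminators on the unit ball of $\mathbb R^d$, $d\ge2$. For one hidden layer of any width, the minimax error is
$$T^{-\frac{3}{2(d-1)}}\,(T+n)^{-\frac12}$$
up to constants depending only on $d$. For every fixed deeper architecture, the same rate holds up to powers of $\log T$. The lower bounds cover adaptive randomized methods with infinite precision. The upper bounds count evaluations, not running time.

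## 1 INTRODUCTION

A generative adversarial network (GAN) (Goodfellow et al., 2014) fits a generated distribution $q$ to a data distribution $p$ through a game against a discriminator $f\in\mathcal F$. Write $\mu(f)=\int f\,d\mu$. The payoff of the Wasserstein GAN (Arjovsky et al., 2017) is
$$V(f,q)=p(f)+1-q(f),\tag{1}$$
and the quality of $q$ is measured by the $\mathcal F$-distance $d_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}(p-q)(f)$.

The paper *DG-GAN: The GAN with the Duality Gap*, cited below as DG-GAN, proposes the duality gap of the game as a loss. Its Theorem 3.2 shows that the gap dominates the $\mathcal F$-distance when both players have unbounded capacity. Its Theorem 4.2 shows that, for fixed networks, the empirical gap is within $O(\sqrt{\log n/n})$ of the population gap. It also reports faster convergence in experiments.

There are two natural ways to improve this method: estimate the loss more accurately, and solve its inner optimization problems more accurately. We grant both completely. In addition to $n$ samples, a method may make $T$ calls to an oracle that returns the exact population gap and a globally optimal discriminator. Let $\mathcal E(T,n)$ be the smallest worst-case expected $\mathcal F$-distance that such a method can reach, and put
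$$\rho(T,n)=T^{-\frac{3}{2(d-1)}}(T+n)^{-\frac12}.\tag{2}$$

For the ReLU classes and the oracle defined in Section 3, we prove the following.

- With one hidden layer, $\mathcal E(T,n)\asymp\rho(T,n)$. There is no logarithmic loss, and the constants do not depend on the width. Without samples, accuracy $\epsilon$ takes $\Theta(\epsilon^{-2(d-1)/(d+2)})$ calls.
- For every fixed depth and width, $\mathcal E(T,n)$ equals $\rho(T,n)$ up to powers of $\log T$. When $d$ is at least logarithmic in $T$ and in the number of paths through the hidden layers, the lower bound is $(T+n)^{-1/2}$ up to logarithms and a factor depending on depth and width.
- The obstruction comes from the limited discriminator. If $\mathcal F$ consists of all 1-Lipschitz functions, $O(d\log^2(e/\epsilon))$ calls suffice, even though the resulting distance is stronger.

Section 2 discusses earlier work, and Section 3 defines the oracle. Section 4 states the lower bounds, and Section 5 gives the algorithm. The longer proofs are in Appendix A.

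## 2 RELATED WORK

Grnarova et al. (2018) used the duality gap to monitor GAN training. Arora et al. (2017) and Jiang et al. (2019) bounded the sampling error of neural net distances. Ji & Liang (2018) proved a lower bound of order $n^{-1/2}$ for estimating them. That lower bound comes from sampling noise, so it does not apply to an exact oracle.

The closest model is the sequential game of Bousquet et al. (2020), in which each proposal is answered by some discriminator with advantage above $\epsilon$. For Boolean classes of dual Littlestone dimension $\ell$, they prove an upper bound of $O(\ell\epsilon^{-2}\log(\ell/\epsilon))$ rounds and a lower bound of $\ell/2$. The lower bounds of Nemirovski & Yudin (1983) do depend on $\epsilon$, but their adversary designs the whole objective. Here the discriminator class is fixed and known, and only the data distribution is hidden. We know of no earlier accuracy-dependent lower bound for exact best responses from a ReLU class.

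The exponent $2(d-1)/(d+2)$ is familiar. It governs the approximation of zonoids (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023) and the approximation and entropy of shallow networks (Bach, 2017; Siegel & Xu, 2024). Li et al. (2023) showed that it gives, up to logarithms, the number of bits needed to sketch $\theta\mapsto\sum_i|\theta\cdot x_i|$. Ding et al. (2026) meet the corresponding exponent for private synthetic data. Our separation estimates follow the ideas of this literature.

Counting bits does not bound the number of exact calls, because each answer contains real numbers that depend nonlinearly on $p$. Indeed, $O(\log k)$ adaptive continuous measurements can recover a vector in $\mathbb R^k$ to any accuracy (Krieg et al., 2024). Lemma 4.1 rules out such a shortcut for the duality gap.

Our algorithm combines the center-of-gravity method (Levin, 1965) with discrepancy bounds and duality of entropy. Computing a main part exactly and sampling the remainder is the classical idea of control variates.

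## 3 THE DUALITY GAP ORACLE

### 3.1 THE DUALITY GAP OF RELU GANS

All measures live on the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$. Put
$$D=d-1,\qquad \kappa=\frac12+\frac{3}{2D},\qquad \sigma(t)=\max(t,0).$$

**Definition 3.1.** *(Discriminators) For $H\ge2$ and $w\ge1$, the class $\mathcal F$ consists of the scalar networks*
$$f(x)=M_H\,\sigma(M_{H-1}\cdots\sigma(M_1x))$$
*with hidden width $w$ and spectral norms $\|M_i\|\le1$.*

This is the class (17) of DG-GAN with ReLU hidden units, a linear output and unit norm bounds. Its members are 1-Lipschitz and positively homogeneous. It is symmetric, and it contains $0$ and $\pm\sigma(\theta\cdot x)$ for every unit vector $\theta$. For a signed measure, write $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}\mu(f)$ and let $\|\mu\|_1$ be its total variation norm. Then $\|\mu\|_{\mathcal F}\le\|\mu\|_1$.

As in Theorem 3.2 of DG-GAN, the generator may produce any distribution. By (1), the duality gap is
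$$DG(f,q)=\sup_{f'}V(f',q)-\inf_{q'}V(f,q')=d_{\mathcal F}(p,q)+\max_xf(x)-p(f).\tag{3}$$
Thus $DG(f,q)\ge d_{\mathcal F}(p,q)=DG(0,q)$. All our bounds therefore hold equally for the final $\mathcal F$-distance and for the final duality gap.

### 3.2 DUALITY GAP AS AN ORACLE

**Definition 3.2.** *(Oracle) On input $(f,q)$, the oracle returns $DG(f,q)$ and the weights of a maximizer of $(p-q)(f')$ over $f'\in\mathcal F$. It breaks ties by taking the fewest nonzero rows in $M_1$, and then the lexicographically least weights.*

Some rule is needed, since otherwise the choice among tied networks could encode $p$. The upper bounds work with any rule. The generator's best response does not depend on $p$, so a method can compute it without the oracle.

**Definition 3.3.** *(Minimax error) A method receives $n\ge0$ independent samples from $p$, makes at most $T\ge1$ adaptive calls, and outputs a distribution $q$. It may be randomized and is assumed measurable. We set*
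$$\mathcal E(T,n)=\inf_{\rm methods}\ \sup_p\ \mathbb E\,d_{\mathcal F}(p,q).$$

Our lower bounds remain valid if each call also returns one exact expectation $p(\varphi)$, for a bounded Borel function $\varphi$ chosen by the method. This covers, for example, a coordinate of the population gradient of the loss or of a gradient penalty.

We first record that an unrestricted Lipschitz discriminator makes training fast. The proof adapts the boosting of residuals used for transshipment (Sherman, 2017; Zuzic, 2023).

**Proposition 3.1.** *Replace $\mathcal F$ by all 1-Lipschitz functions, so that $d_{\mathcal F}=W_1$, and let the oracle return any maximizer. For $0<\epsilon<1$, one can reach $W_1(p,q)\le\epsilon$ with $O(d\log^2(e/\epsilon))$ calls and no samples.*

*Proof.* Suppose we know $q$ with $W_1(p,q)\le\delta\le1$. Initially the point mass at $0$ works with $\delta=1$. Round $p,q$ to measures $p^\circ,q^\circ$ on a $(\delta/8)$-net $Y$ of size at most $(24/\delta)^d$. For a probability vector $\lambda$ on ordered pairs of distinct points of $Y$, put
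$$q_\lambda=q^\circ+2\delta\sum_{x\ne y}\lambda_{xy}\frac{\delta_x-\delta_y}{\|x-y\|}.$$
Since $W_1(p^\circ,q^\circ)\le2\delta$, an optimal coupling expresses $p^\circ$ in this form. Any unused weight is split equally between a pair and its reverse.

Run entropic mirror ascent on the convex set $\{\lambda:q_\lambda\ge0\}$, starting from the uniform vector. At step $t$, query $(0,q_{\lambda_t})$, receive $f_t$, and use the gains $(f_t(x)-f_t(y))/\|x-y\|\in[-1,1]$. The standard regret bound gives
$$\sum_{t\le R}\Big(W_1(p,q_{\lambda_t})-\frac\delta8\Big)\le\sum_{t\le R}(p^\circ-q_{\lambda_t})(f_t)\le C\delta\sqrt{R\log|Y|}.$$
So one of $R=O(d\log(e/\delta))$ calls reports an error of at most $\delta/2$. Now repeat with $\delta/2$. $\square$

## 4 THE LOWER BOUND ON THE DUALITY GAP

With ReLU discriminators, only polynomial convergence is possible.

**Theorem 4.1.** *Let $H=2$. There is $c_d>0$, depending only on $d$, such that for every width $w$, all $T\ge1$ and all $n\ge0$,*
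$$\mathcal E(T,n)\ge c_d\,\rho(T,n).$$

**Theorem 4.2.** *Let $H\ge2$ and $w\ge1$, and let $k\ge2$ be an integer.*

*(a) If $k\ge8Hdw^{H-1}T\log_2(k+1)$, then $\mathcal E(T,n)\ge c_d\,\rho(k,n)$. In particular,*
$$\mathcal E(T,n)\ge c_{d,w,H}\,\frac{\rho(T,n)}{\log^{\kappa}(eT)}.$$

*(b) There are absolute constants $c,C>0$ such that, if $d\ge C\log k$ and $k\ge CHw^{H-1}T\log^2k$, then*
$$\mathcal E(T,n)\ge\frac{c}{(\log k)^{5/4}\sqrt{n+k}}.$$

Both proofs guess in advance a rough description of all the best responses. Given a correct guess, the oracle can be simulated exactly by linear measurements. Under a Gaussian prior, linear measurements succeed so rarely that we can sum over all guesses.

**Definition 4.1.** *(Hard family) Let $k\ge8T$, $A\ge1$ and $s>0$. Take a probability measure $p_0$ and signed measures $\mu_1,\dots,\mu_k$ of total mass zero, and write $\mu_\xi=\sum_j\xi_j\mu_j$. They form a $(k,A,s)$-hard family if the following hold.*

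1. *For $\xi\sim N(0,I_k)$, the event $\Xi=\{|\mu_\xi|\le p_0\}$ has probability at least $A^{-k}$.*
2. *For every $\xi\in\mathbb R^k$, we have $\|\mu_\xi\|_{\mathcal F}\ge s\|\xi\|/\sqrt k$.*
3. *There is a list of at most $2^k$ guesses. A guess consists of nonempty compact sets of weights $\Theta_1,\dots,\Theta_T$ and a subspace $L\subset\mathbb R^k$ of dimension at most $k/4$, such that $(\mu_j(f))_{j\le k}\in L$ for every network $f$ in $\bigcup_t\Theta_t$. Every sequence of $T$ networks that the oracle can return lies in $\Theta_1\times\dots\times\Theta_T$ for some guess.*

**Lemma 4.1.** *If a $(k,A,s)$-hard family exists, then*
$$\mathcal E(T,n)\ge \frac{s}{10\,(8eA)^{2}}\sqrt{\frac{k}{n+k}}.$$

For one hidden layer we use measures whose ReLU transforms have disjoint supports. A guess is then a single subset of the $k$ coordinates, which is why no logarithm is lost. For deeper networks we guess activation patterns on $k$ atoms.

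## 5 THE ALGORITHM

In this section and its proofs, set $\Lambda_k=1$ if $H=2$ and $\Lambda_k=\sqrt{\log(ek)}$ otherwise. Constants depend only on $d$ if $H=2$, and on $(d,w,H)$ otherwise.

**Lemma 5.1.** *There is $C_0\ge1$ with the following property. For every integer $k\ge1$ there is a set $\mathcal N_k$ of at most $2^k$ signed measures such that every $\mu$ with $\|\mu\|_1\le1$ is within $\|\cdot\|_{\mathcal F}$-distance*
$$e_k=C_0\,k^{-\kappa}\Lambda_k$$
*of a member of $\mathcal N_k$.*

Let $\hat p$ be the empirical distribution, or the point mass at $0$ if $n=0$. The next lemma says that the sampling error is close to a measure of small total variation. A scaled copy of $\mathcal N_k$ can therefore correct it.

**Lemma 5.2.** *Let $K_k=\inf_\mu\{\|p-\hat p-\mu\|_{\mathcal F}+e_k\|\mu\|_1\}$. For every $p$,*
$$\mathbb EK_k\le C\,e_k\sqrt{\frac k{n+k}}.$$

---

**Algorithm 1:** Correcting a sample with the duality gap

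If $T<47$, output $\hat p$. Otherwise set $q=\hat p$ and query $\delta=DG(0,q)$. Stop whenever $\delta=0$. For $k=1,2,4,\dots$ with $1+46k\le T$, do the following.

1. For each $\nu\in\mathcal N_k$ choose, if possible, a distribution $q_\nu$ with
$$d_{\mathcal F}(q_\nu,q)\le\delta,\qquad \Big\|q_\nu-\hat p-\frac{\delta}{64e_k}\nu\Big\|_{\mathcal F}\le\frac\delta{32}.$$
Let $S$ be the list of these distributions.
2. While $S$ is nonempty, let $\bar q$ be its average, query $(0,\bar q)$, and receive a best response $f$.
   - If $DG(0,\bar q)\le\delta/8$, set $q=\bar q$ and $\delta=DG(0,\bar q)$, and go to the next $k$.
   - Otherwise keep only those $q'\in S$ with $(q'-\bar q)(f)\ge\delta/16$.

Output $q$.

---

**Theorem 5.1.** *For all $T\ge1$, $n\ge0$ and $p$, Algorithm 1 makes at most $T$ calls and*
$$\mathbb E\,d_{\mathcal F}(p,q)\le C\,\Lambda_T\,\rho(T,n).$$

Together with Section 4, this gives
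$$c_d\,\rho(T,n)\le\mathcal E(T,n)\le C_d\,\rho(T,n)$$
for one hidden layer of any width. For every fixed architecture, it gives
$$c\,\rho(T,n)\log^{-\kappa}(eT)\le\mathcal E(T,n)\le C\,\rho(T,n)\log^{1/2}(eT).$$

## 6 CONCLUSION

For one-hidden-layer ReLU discriminators and $T\le n$, exact evaluations of the duality gap improve the rate $n^{-1/2}$ by a factor of order $T^{-3/(2(d-1))}$, and no method gains more. Every fixed deeper architecture behaves the same way up to logarithms. Algorithm 1 maintains exponentially long lists, so it shows that the lower bounds are nearly tight but is not a practical training procedure. For deeper networks, the logarithmic gap and the best dependence on the architecture remain open.

## A THE PROOF OF THEOREMS

### A.1 THE PROOF OF LEMMA 4.1

Put
$$a=\sqrt{\frac k{n+k}},\qquad p_\xi=p_0+a\mu_\xi,\qquad \eta=\frac1{5(8eA)^2}.$$
For $\xi\in\Xi$, the measure $p_\xi$ is a probability measure. Fix a method, which we may assume makes exactly $T$ calls. Say that it succeeds if $\|p_\xi-q\|_{\mathcal F}\le\eta as$, and let $P_\xi$ be its success probability.

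**Removing the sample.** Let $P'_\xi$ be the success probability when the oracle still answers for $p_\xi$ but the sample is drawn from $p_0$. For $\xi\in\Xi$ we have $\chi^2(p_\xi\|p_0)\le a^2$. The likelihood ratio of the sample therefore has second moment at most $(1+a^2)^n\le e^k$. By Cauchy–Schwarz,
$$P_\xi^2\le e^kP'_\xi.\tag{4}$$
In the modified experiment, the sample and the random seed are independent of $\xi$. Fix both.

**Simulating the oracle.** For each guess, define a simulated run for every $\xi\in\mathbb R^k$. First measure the projection of $\xi$ onto $L$. This determines $p_\xi(f')$ for every $f'\in\bigcup_t\Theta_t$.

At call $t$, with input $(f,q)$, maximize $(p_\xi-q)(f')$ over $\Theta_t$ and break ties by the rule of Definition 3.2. Measure $p_\xi(f)$ and answer using (3), with this maximum in place of $d_{\mathcal F}$. Measure the optional expectation $p_\xi(\varphi)$ as well. The run uses at most $k/4+2T\le k/2$ adaptive linear measurements of $\xi$.

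If the true oracle's answer lies in $\Theta_t$, it is also the answer selected within $\Theta_t$. By induction on $t$, the simulated run for a correct guess coincides with the true run. Hence, for $\xi\in\Xi$, success of the true run implies success of some simulated run.

**A simulated run rarely succeeds.** Let $\xi\sim N(0,I_k)$, without conditioning on $\Xi$. Orthogonalize each measurement against the preceding ones. By induction, given all the answers, $\xi$ is standard Gaussian on an affine subspace of some dimension $l\ge k/2$.

The output is now fixed. By condition 2, the set of $\xi$ for which it succeeds has diameter at most $R=2\eta\sqrt k$. Bounding the Gaussian density by its maximum, this set has conditional probability at most
$$\frac{(R^2/2)^{l/2}}{\Gamma(l/2+1)}\le\Big(\frac{eR^2}{l}\Big)^{l/2}\le(5\eta)^{k/2}=(8eA)^{-k}.$$

Sum over the guesses, and then average over the sample and the seed. This gives $\mathbb E[P'_\xi\mid\Xi]\le A^k2^k(8eA)^{-k}$. By (4), some $\xi\in\Xi$ has $P_\xi^2\le4^{-k}\le1/4$. The expected error for this $p_\xi$ is at least $\eta as/2$. $\square$

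### A.2 THE PROOF OF THEOREM 4.1

Constants in this proof depend only on $d$. Set $k=8d^2T$.

**Best responses are narrow.** Let $f=\sum_ia_i\sigma(w_i\cdot x)$ be a best response. Write its nonzero rows as $w_i=\sqrt{t_i}\,\theta_i$ with $\|\theta_i\|=1$, and put $\Phi_i=(p-q)(\sigma(\theta_i\cdot x))$. Optimizing over $\|a\|\le1$ gives the value $(\sum_it_i\Phi_i^2)^{1/2}$. The constraint on $M_1$ is $\sum_it_i\theta_i\theta_i^\top\preceq I$.

Apply the conic Carathéodory theorem to the vectors $(\theta_i\theta_i^\top,\Phi_i^2)$. It preserves both sums while keeping at most $d(d+1)/2+1\le d^2$ nonzero coefficients $t_i$. So the oracle always returns a network with at most $d^2$ nonzero rows.

**Bumps in the space of neurons.** Take $h=ck^{-1/D}$ with $c$ small. Choose unit vectors $x_1,\dots,x_k$ such that the $2k$ points $\pm x_j$ are $h$-separated. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/4,\infty)$. On the unit sphere define
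$$\psi_j(\theta)=\chi(\|\theta-x_j\|^2/h^2)+\chi(\|\theta+x_j\|^2/h^2).$$
These functions are even, and the sets $\{\psi_j\ne0\}$ are disjoint.

Let $\omega$ be the uniform distribution on the sphere. Let $\|\cdot\|_{(t)}$ be the Sobolev norm that weights harmonics of degree $l$ by $(1+l)^t$. For $\psi_\xi=\sum_j\xi_j\psi_j$ and fixed $t\ge0$,
$$\|\psi_\xi\|_{(t)}\le C_t\,h^{-t+D/2}\|\xi\|.\tag{5}$$
For integer $t$ this follows by differentiating and using disjointness. For other $t$ it follows by interpolation.

Consider the operator $u\mapsto\int\sigma(\theta\cdot x)u(x)\,d\omega(x)$. On even functions it is half the cosine transform. Its eigenvalue on harmonics of even degree $l$ has absolute value comparable to $(1+l)^{-\gamma}$, where $\gamma=(d+2)/2=D\kappa$ (Groemer, 1996, Section 3.4; Bach, 2017, Appendix D). Hence there are smooth even functions $u_j$ with
$$\int\sigma(\theta\cdot x)u_j(x)\,d\omega(x)=\psi_j(\theta).\tag{6}$$
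Write $u_\xi=\sum_j\xi_ju_j$. If $\|\xi\|\le2\sqrt k$, then (5) gives $\|u_\xi\|_{(i)}\le Ch^{-i-\gamma}$ for $0\le i\le d$.

**A common envelope.** Partition the sphere into the Voronoi cells $Q$ of a maximal $h$-separated set. There are at most $Ck$ cells, each of measure at most $Ch^D$. The caps of radius $2h$ around their centers have bounded overlap. The rescaled Sobolev inequality on these caps gives, for $\|\xi\|\le2\sqrt k$,
$$\sum_Qh^D\sup_Q|u_\xi|^2\le C\sum_{i=0}^dh^{2i}\|u_\xi\|_{(i)}^2\le Ch^{-2\gamma}.$$
By Cauchy–Schwarz, the integers $n_Q=\lceil h^\gamma\sup_Q|u_\xi|\rceil$ have sum at most $Ck$. There are at most $2^{C'k}$ such integer vectors.

The event $\|\xi\|\le2\sqrt k$ has Gaussian probability at least $3/4$. So one of these vectors $(n_Q)$ occurs with probability at least $A^{-k}$, for a constant $A=A(d)$. Fix it and put $v=\sum_Qn_Q\mathbf 1_Q$. Then $\omega(v)\le B$ for a constant $B=B(d)$, and $h^\gamma|u_\xi|\le v$ everywhere with probability at least $A^{-k}$.

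**The hard family.** Define
$$p_0=\frac{v\,\omega}{2B}+\Big(1-\frac{\omega(v)}{2B}\Big)\delta_0,\qquad \mu_j=\frac{h^\gamma}{2B}\big(u_j\,\omega-\omega(u_j)\,\delta_0\big).$$
If $h^\gamma|u_\xi|\le v$, then $|\mu_\xi|\le p_0$ on the sphere. In that case we also have $|\mu_\xi(\{0\})|\le1/2\le p_0(\{0\})$. This proves condition 1.

Test $\mu_\xi$ against $\pm\sigma(x_j\cdot x)$. By (6), $\|\mu_\xi\|_{\mathcal F}\ge h^\gamma\|\xi\|_\infty/(2B)$. This proves condition 2 with $s=h^\gamma/(2B)\ge ck^{-\kappa}$.

For condition 3, take one guess for each set $J\subset\{1,\dots,k\}$ with $|J|\le d^2T$. Let $L=\mathbb R^J$. Let every $\Theta_t$ consist of the networks whose nonzero rows satisfy $\psi_j(w_i/\|w_i\|)=0$ for all $j\notin J$. This set is compact, because $y\mapsto\|y\|\psi_j(y/\|y\|)$ extends continuously to $0$. By (6), its networks have $(\mu_j(f))_j\in L$.

Any $T$ oracle answers have at most $d^2T$ nonzero rows in total, and each row meets at most one bump. So some guess contains them all. Lemma 4.1 now gives
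$$\mathcal E(T,n)\ge ck^{-\kappa}\sqrt{\frac k{n+k}}=c\,\rho(k,n)\ge c_d\,\rho(T,n).\qquad\square$$

### A.3 THE PROOF OF THEOREM 4.2

Suppose that unit vectors $x_1,\dots,x_k$ lie in a subspace of dimension $d_0$. Suppose also that, for some integer $l_0\ge1$,
$$\sum_{j\ne i}(x_i\cdot x_j)^{2l_0}\le\frac12\quad\text{for every }i.\tag{7}$$
Put $r=d_0w^{H-1}$ and assume $k\ge8HrT\log_2(k+1)$. We show that
$$p_0=\frac12\delta_0+\frac1{2k}\sum_j\delta_{x_j},\qquad \mu_j=\frac{\delta_{x_j}-\delta_0}{2k}$$
form a hard family with $A=2$ and
$$s=c\,d_0^{-1/2}\,l_0^{-3/4}\,k^{-1/2},\tag{8}$$
where $c$ is absolute.

**Condition 1.** The set $\Xi$ contains $[-1,1]^k$, whose Gaussian measure exceeds $2^{-k}$.

**Condition 2.** Let $g$ be standard Gaussian in the $d_0$-dimensional subspace, and put $G_{ij}=\mathbb E\,\sigma(g\cdot x_i)\sigma(g\cdot x_j)$. Then $G_{ij}=\Psi(x_i\cdot x_j)$, where (Cho & Saul, 2009)
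$$\Psi(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{2\pi},\qquad \Psi''(t)=\frac1{2\pi\sqrt{1-t^2}}.$$
All Taylor coefficients of $\Psi$ are nonnegative, and the series converges on $[-1,1]$. For $l\ge1$, the coefficient of $t^{2l}$ is at least $cl^{-5/2}$.

Every entrywise power of the matrix $(x_i\cdot x_j)$ is positive semidefinite. By (7) and diagonal dominance, the powers of order $2l\ge2l_0$ are at least $I/2$. Summing gives $G\succeq cl_0^{-3/2}I$. Therefore
$$cl_0^{-3/2}\|\xi\|^2\le\mathbb E\Big(\sum_j\xi_j\sigma(g\cdot x_j)\Big)^2\le d_0\,(2k)^2\|\mu_\xi\|_{\mathcal F}^2,$$
which proves condition 2 with (8).

**Condition 3.** An activation pattern records, for each hidden unit and each $x_j$, whether the preactivation is positive. Fix the pattern of the layers before layer $i$. By induction, the vector of preactivations of a unit in layer $i$ lies in a fixed subspace of $\mathbb R^k$ of dimension at most $d_0w^{i-1}$. In particular, a complete pattern confines $(f(x_j))_j$ to a subspace of dimension at most $r$.

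The positivity sets of vectors in a subspace of dimension $b$ have VC dimension at most $b$. By Sauer's lemma there are at most $(k+1)^b$ of them. Multiplying over the hidden units bounds the number of patterns by $(k+1)^{Hr}$.

A guess specifies one realizable pattern for each call. Let $\Theta_t$ be the closure of the set of weights with the $t$-th pattern, and let $L$ be the sum of the $T$ associated subspaces. There are at most $(k+1)^{HrT}\le2^k$ guesses, and $\dim L\le rT\le k/4$. This proves condition 3.

**Part (a).** Take $d_0=d$ and the $h$-separated points of Section A.2, with $h\asymp k^{-1/D}$. If $z_{ij}=\min\|x_i\pm x_j\|$, then $|x_i\cdot x_j|=1-z_{ij}^2/2$. By packing, the sum in (7) is at most
$$C_d\sum_{b\ge1}b^De^{-l_0b^2h^2}.$$
So (7) holds with $l_0=\lceil C_d'h^{-2}\rceil$. Then (8) gives $s\ge c_dk^{-\kappa}$, and Lemma 4.1 gives the first claim. For a fixed architecture we can take $k\le CT\log(eT)$, which gives the second.

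**Part (b).** Take independent random points in $\{\pm d_0^{-1/2}\}^{d_0}$, with $d_0=\lceil17\log k\rceil$. By Hoeffding's inequality, with positive probability $|x_i\cdot x_j|\le1/2$ for all $i\ne j$. Then (7) holds with $l_0=\lceil\log_2k\rceil$, so $s\ge c(\log k)^{-5/4}k^{-1/2}$. For $C$ large enough, the hypotheses imply $d_0\le d$ and $k\ge8HrT\log_2(k+1)$. Lemma 4.1 completes the proof. $\square$

### A.4 THE PROOF OF LEMMA 5.1

We use two known results. Let $\lambda$ be a finitely supported probability measure on $\mathbb R^D$, and let $b\ge1$ be an integer. Then some multiset of at most $b$ support points has a uniform distribution that approximates $\lambda$ with error at most

- $C_D\,b^{-(D+1)/(2D)}$ on all half-spaces (Matoušek, 1995), or
- $C_{D,U}\,b^{-(D+1)/(2D)}\sqrt{\log(eb)}$ on all intersections of $U$ open or closed half-spaces (Matoušek et al., 1993).

These are the $\epsilon$-approximation bounds for primal and dual shatter exponent $D$, respectively. Weighted sets reduce to multisets by rational approximation. For $D=1$, both bounds follow by taking quantiles.

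**Reduction to a cube.** Split $\mu$ into its positive and negative parts. By homogeneity, $f(x)=\|x\|_\infty f(x/\|x\|_\infty)$ for $x\neq0$. We can therefore move each part to the $2d$ faces of $[-1,1]^d$ without changing its integrals or increasing its mass.

It suffices to encode a positive measure $\lambda$ of mass at most one on a face $[-1,1]^D$ with $Ck$ bits, so that the code determines every $\lambda(f)$ within $Ck^{-\kappa}\Lambda_k$. We then choose one original measure for each combined code and rescale $k$ by a constant. Bounded values of $k$ are covered by $\mathcal N_k=\{0\}$.

**Dyadic decomposition.** At level $j$, divide the face into $N_j=2^{jD}$ congruent cubes. The center of a cube differs from its parent's center by $2^{-j}z$, for some $z\in\{\pm1\}^D$. For each $z$, let $\lambda_{j,z}$ place the mass of every cube of this type at its parent's center.

Take $J=\lceil\kappa\log_2(2k)\rceil$, and let $y_0$ be the center of the face. Telescoping gives
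$$\lambda(f)=\|\lambda\|_1f(y_0)+\sum_{j=1}^J\sum_z\int\big[f(y+2^{-j}z)-f(y)\big]\,d\lambda_{j,z}(y)+O(k^{-\kappa}).\tag{9}$$

Let $\partial_zf(y)$ be the derivative in direction $z$ of the affine formula selected by the activation pattern at $y$. The pattern cells are convex, so they cut each segment into finitely many intervals. Hence
$$f(y+2^{-j}z)-f(y)=2^{-j}\int_0^1\partial_zf(y+t2^{-j}z)\,dt.\tag{10}$$

For $H=2$, regard $z$ as a tangent vector to the face. Then
$$\partial_zf(y)=\sum_ia_i(w_i\cdot z)\mathbf 1[w_i\cdot y>0].$$
This is a combination of half-space indicators whose coefficients have absolute sum at most $\|a\|\|M_1z\|\le\sqrt D$, whatever the width.

In general, put $U=w(H-1)$. There are at most $2^U$ pattern cells, each an intersection of $U$ half-spaces. On each cell $\partial_zf$ is constant and at most $\sqrt D$ in absolute value. Both families of sets are invariant under translation.

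**The code.** Put $t_j=2^jk^{-1/D}$, so that $N_j=kt_j^D$, and set
$$b_j=\begin{cases}\lceil kt_j^{-4}\rceil,&t_j<1,\\ \lceil kt_j^{-1/2}\rceil,&t_j\ge1.\end{cases}$$
For each $(j,z)$, record the mass of $\lambda_{j,z}$ to precision $1/b_j$. If the mass is nonzero, also record an approximating multiset of size at most $b_j$ for the normalized measure. By (10) and the quoted results, the error in the corresponding term of (9) is at most
$$C\,2^{-j}\,b_j^{-(D+1)/(2D)}\Lambda_k\le Ck^{-\kappa}\Lambda_k\min(t_j,t_j^{-1/2}).$$
Here we used $\log(eb_j)\le C\log(ek)$. These errors sum to at most $Ck^{-\kappa}\Lambda_k$.

There are at most $\binom{N_j+b_j}{b_j}$ choices for the multiset. The logarithm of this number is at most
$$Ckt_j^D\log(e/t_j)\quad\text{if }t_j<1,\qquad\qquad C(kt_j^{-1/2}+1)\log(et_j)\quad\text{if }t_j\ge1.$$
The sum over $j\le J$ is $O(k+\log^2(ek))=O(k)$. The recorded masses, together with $\|\lambda\|_1$ to precision $k^{-\kappa}$, take $O(\log^2(ek))$ further bits. $\square$

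### A.5 THE PROOF OF LEMMA 5.2

Taking $\mu=p-\hat p$ gives $K_k\le2e_k$. This settles the case $n\le k$, so assume $n>k$.

Let $\mathcal C$ be the uniformly closed convex hull of $\mathcal F$. It is compact by the Arzelà–Ascoli theorem. The minimax theorem gives
$$K_k=\inf_\mu\max_{g\in\mathcal C}\big\{(p-\hat p)(g)-\mu(g)+e_k\|\mu\|_1\big\}=\max_{g\in\mathcal C,\ \|g\|_\infty\le e_k}(p-\hat p)(g).\tag{11}$$

Write $N(K,K')$ for the number of translates of $K'$ needed to cover $K$. Artstein et al. (2004) proved that
$$\log N(K,B_2)\le C\log N(B_2,cK^\circ)$$
for every symmetric convex body $K$ in a Euclidean space. Here $B_2$ is the unit ball, $K^\circ$ is the polar body, and the constants are absolute.

Apply this to $K=\mathcal C/u$ in the span of $\mathcal C$ in $L_2(\hat p)$. The polar body is $\{g:\|g\hat p\|_{\mathcal F}\le u\}$. The map $g\mapsto g\hat p$ sends the unit ball of $L_2(\hat p)$ into $\{\|\mu\|_1\le1\}$. Lemma 5.1 therefore gives, for every integer $l\ge1$,
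$$\log N(\mathcal C,\,Ce_lB_2)\le Cl.$$

The class in (11) contains $0$ and has $L_2(\hat p)$-radius at most $e_k$. Symmetrization and Dudley's entropy integral give
$$\mathbb EK_k\le\frac C{\sqrt n}\sum_{i\ge0}e_{2^ik}\sqrt{2^ik}\le Ce_k\sqrt{\frac kn}\,\sum_{i\ge0}2^{-i(\kappa-1/2)}\sqrt{1+i}.$$
The series converges because $\kappa>1/2$. $\square$

### A.6 THE PROOF OF THEOREM 5.1

Consider stage $k$, entered with $\delta=d_{\mathcal F}(p,q)>0$. Over $q'\in S$, the numbers $(q'-\bar q)(f)$ have mean zero and are at least $-2\delta$. By Markov's inequality, a fraction of at most $32/33$ survives each cut. Since $2^k(32/33)^{23k}<1$, the stage uses at most $23k$ calls. Summing over the stages, the algorithm makes at most $T$ calls.

Suppose that $K_k<\delta/64$. Then some $\mu$ satisfies
$$\|p-\hat p-\mu\|_{\mathcal F}\le\frac\delta{64},\qquad\|\mu\|_1\le\frac\delta{64e_k}.$$
By Lemma 5.1, there is $\nu\in\mathcal N_k$ for which $p$ itself satisfies both conditions in step 1. So $q_\nu$ exists, and $d_{\mathcal F}(p,q_\nu)\le\delta/16$.

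At every cut we have $(p-\bar q)(f)>\delta/8$, so this $q_\nu$ survives. The list never becomes empty, and the stage ends with error at most $\delta/8$. If instead $K_k\ge\delta/64$, the error does not increase. In both cases the new error $\delta'$ satisfies
$$\delta'\le\frac\delta8+64K_k.\tag{12}$$

Put $r_k=\Lambda_k\rho(k,n)$. Lemma 5.2 gives $\mathbb EK_k\le C_1r_k$, and (2) gives $r_k\le4r_{2k}$. Since $e_1\ge1$ and $\|\cdot\|_{\mathcal F}\le\|\cdot\|_1$, the initial error $d_{\mathcal F}(p,\hat p)$ is at most $K_1$. This already proves the theorem for $T<47$.

For larger $T$, induction using (12) shows that the expected error after stage $k$ is at most $128C_1r_k$. The last stage has $T/93\le k\le T$. Its expected error is therefore at most $C\Lambda_T\rho(T,n)$. $\square$
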